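# Enumeration by Cost: A Dichotomy for Boolean Valued Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of generating all solutions of a Boolean valued constraint satisfaction problem by order of non-decreasing cost. For every language of bounded arity we prove a dichotomy: either the first $k$ solutions can be generated in time polynomial in $k$ and the input size, or generating the first three is NP-hard. The hard side follows from work of Fulla, Uppman and Živný. Our contribution is an algorithm for the remaining languages that Lawler's method does not cover. It rests on an extension of Karger's bound on near-minimum cuts to all thresholds. Fix a weighted graph on $n$ vertices and a non-empty down-closed family of vertex sets, and let $N(C)$ count the members of cut weight at most $C$. Then $N(\alpha C)\le(2nN(C))^{O(\alpha)}$ for all $C>0$ and $\alpha\ge1$. Every such family, given by a membership oracle, can be listed by cut weight in incremental polynomial time. Under the Exponential Time Hypothesis, the dichotomy cannot be strengthened to polynomial delay.

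**Keywords:** Computational complexity, ranked enumeration, valued constraints, incremental polynomial time, graph cuts

## 1 Introduction

When a problem has too many solutions to inspect, one would like to see the cheapest ones first. An algorithm doing this has *polynomial delay* if each new solution appears after polynomial time. It runs in *incremental polynomial time* if the first $k$ solutions appear within time polynomial in $k$ and the input size [11]. Either guarantee implies that the $k$ best solutions can be computed efficiently.

For Boolean constraints, Creignou and Hébrard [3] classified enumeration without an order. Creignou, Olive and Schmidt [4] classified enumeration by weight. Schmidt [18] did so for formulæ built from a fixed set of connectives, and showed that weights on the variables can change the complexity. In these works the cost of a solution is a sum of contributions of single variables.

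Many objectives also charge for interactions between variables. A *valued constraint satisfaction problem* has as its cost a weighted sum of local functions from a fixed language $\Gamma$, with infinite values expressing hard constraints. Cohen, Cooper, Jeavons and Krokhin [2] classified the Boolean languages for which an optimum can be found efficiently. In six of their classes this remains possible after fixing variables, so Lawler's priority queue method [13] gives polynomial delay. The enumeration of graph cuts by weight, due to Vazirani and Yannakakis [20], is an example.

Fulla, Uppman and Živný [5] classified the task of finding a cheapest *non-constant* solution. They discovered one further tractable class, called EDS, together with its dual. For these languages they list the optimal non-constant solutions and, when the normalized optimum is positive, those within a constant factor of it. This does not yield the $k$ best solutions, whose costs may exceed the optimum by an exponential factor.

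The following EDS problem shows the difficulty. Given two graphs on the same vertices, list the independent sets of the first by their cut weight in the second. Suppose the second graph is a star whose centre is isolated in the first. Then the cheapest solution containing the centre yields a maximum independent set. Fixing a single variable thus makes optimization NP-hard, and Lawler's method is unavailable.

We show that every EDS language nevertheless admits enumeration by cost in incremental polynomial time, deterministically and in polynomial space. This completes the classification for all Boolean valued languages of bounded arity (Theorem 17).

The main step is a statement about graphs. Let $h$ be the sum of a cut function and a non-negative superadditive set function, and let $N(C)$ count the sets $S$ with $h(S)\le C$. We prove (Theorem 9) that
$$N(\alpha C)\le\bigl(2n\,N(C)\bigr)^{O(\alpha)}\qquad(C>0,\ \alpha\ge1),$$
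and that these sets can be listed in corresponding time. Taking $C$ to be half the minimum cut recovers Karger's bound of $n^{O(\alpha)}$ near-minimum cuts [12], with a worse constant. The bound of [5] follows in the same way. To our knowledge the inequality for arbitrary $C$ is new even for plain cuts.

As by-products we list any down-closed family by cut weight, where Goemans and Soto [8] find a cheapest non-empty member. We also classify enumeration by cut weight for the formulæ of [18]. Finally, under the Exponential Time Hypothesis (ETH), some EDS languages have no polynomial delay algorithm.

The strategy is to *buy time* from solutions already output, as in [19]. Schmidt [18] justified this by the Erdős–Ko–Rado Theorem; here the inequality above plays that role. The algorithm is backtracking along a Gomory–Hu tree [9]. Its analysis uses the strong components of Benczúr and Karger [1] and a reliability bound of Lomonosov and Polesskii [14]. It also uses splitting off, which was applied to cut counting in [6].

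Section 2 collects definitions and known results. Section 3 proves the counting theorem. Sections 4 and 5 treat enumeration by cut weight and by general costs, and Section 6 concludes. Two auxiliary proofs are in the appendix.

## 2 Preliminaries

### 2.1 Complexity Theory

An enumeration algorithm must output each solution exactly once, by order of non-decreasing cost, with ties broken arbitrarily. We write DelayP for the problems solvable with polynomial delay. We write IncP for those with an algorithm that, for every $k$, outputs $k$ solutions or terminates within time polynomial in $k$ and the input size. All our algorithms are deterministic, and numbers are encoded in binary. NP-hardness refers to polynomial-time Turing reductions.

**Theorem 1 (Lawler [13]).** *Suppose solutions are Boolean assignments, and in polynomial time one can compute a cheapest solution extending a given partial assignment, or report that none exists. Then enumeration by cost is in DelayP.*

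### 2.2 Valued Constraints

We identify a Boolean tuple with its set of ones. A *cost function* is a map $\gamma:\{0,1\}^r\to\mathbb Q\cup\{\infty\}$, and tuples of finite value are *feasible*. A *language* $\Gamma$ is a finite or infinite set of cost functions of bounded arity. An instance is a sum
$$\varphi=\sum_i w_i\,\gamma_i(\mathbf x_i),$$
where $\gamma_i\in\Gamma$ is given by its table, $\mathbf x_i$ is a tuple of variables, $w_i\in\mathbb Q_{\ge0}$, and $0\cdot\infty=\infty$. Its *solutions* are the assignments of finite cost.

A list $\langle o_1,\dots,o_s\rangle$ of $s$-ary Boolean operations is a *multimorphism* of $\Gamma$ if
$$\sum_j\gamma(o_j(x_1,\dots,x_s))\le\sum_j\gamma(x_j)$$
for all $\gamma\in\Gamma$ and all feasible $x_1,\dots,x_s$. The operations act coordinatewise. Let Mj and Mn denote ternary majority and minority. We say that $\Gamma$ is of *Lawler type* if it has one of the multimorphisms
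$$\langle\min,\min\rangle,\ \langle\max,\max\rangle,\ \langle\min,\max\rangle,\ \langle\mathrm{Mn},\mathrm{Mn},\mathrm{Mn}\rangle,\ \langle\mathrm{Mj},\mathrm{Mj},\mathrm{Mj}\rangle,\ \langle\mathrm{Mj},\mathrm{Mj},\mathrm{Mn}\rangle.$$

Following [5], $\Gamma$ is *EDS* ("essentially a downset") if there is a $\rho\ge1$ with the following property. For every $\gamma\in\Gamma$ and all feasible $x,y$, the tuple $\emptyset$ is feasible and
$$\gamma(x\setminus y)-\gamma(\emptyset)\le\rho\,\bigl(\gamma(x)+\gamma(y)-2\gamma(\emptyset)\bigr).\tag{1}$$
It is *dual EDS* if it becomes EDS on exchanging 0 and 1.

**Theorem 2 ([2]; [5, Remark 15 and Theorem 19]).** *If $\Gamma$ is of Lawler type, its instances can be optimized in polynomial time, also with some variables fixed. If $\Gamma$ is not of Lawler type, not EDS and not dual EDS, then finding a cheapest non-constant solution is NP-hard.*

### 2.3 Cuts

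Graphs are undirected and have non-negative rational edge weights. Let $G$ be a graph on a set $V$ of $n\ge1$ vertices. Its *cut function* $g(S)$ is the weight of the edges between $S$ and $V\setminus S$. Both $g(S\cup S')$ and $g(S\setminus S')$ are at most $g(S)+g(S')$. We write $\kappa_G(x,y)$ for the least weight of a cut separating $x$ from $y$.

A *penalty* is a function $f:2^V\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $f(\emptyset)=0$ and $f(S)+f(S')\le f(S\cup S')$ for disjoint $S,S'$. Penalties are monotone. They are given by oracles whose answers have polynomial length.

A *Gomory–Hu tree* of $G$ is computable in polynomial time [9]. It is a tree on $V$, which we root arbitrarily. Let $X_v$ consist of $v$ and its descendants, and call $p(v)=g(X_v)$ the *price* of $v$. The root has price 0, and the defining property of the tree is that
$$p(v)=\kappa_G(v,\mathrm{parent}(v))\quad\text{for every other }v.\tag{2}$$
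We put $p(I)=\sum_{v\in I}p(v)$.

**Lemma 3.** *For every non-empty $U\subseteq V$ there is a graph $H$ on $U$, with cut function $g_H$, such that $\kappa_H(x,y)=\kappa_G(x,y)$ for distinct $x,y\in U$, and $g_H(S\cap U)\le g(S)$ for all $S\subseteq V$.*

*Proof.* Scale the weights to even integers and regard them as multiplicities. We use the splitting-off theorem [15, 16]: in a multigraph with even degrees, the edges at a vertex $s$ can be paired, and each pair $sx,sy$ replaced by $xy$, without changing the connectivity between any two other vertices. This keeps degrees even and increases no cut. Apply it to each vertex outside $U$ and scale back. ∎

For $t>0$, a non-empty vertex set is *$t$-strong* if every cut of its induced subgraph into two non-empty sides weighs at least $t$. The union of two intersecting $t$-strong sets is $t$-strong. Hence the maximal $t$-strong subsets of a set $S$ partition it. We call them its *$t$-components*. These partitions become finer as $t$ grows, and eventually consist of singletons.

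**Lemma 4 ([1]).** *If $S$ has $m$ $t$-components, the edges between them weigh at most $tm$.*

*Proof.* A union of two or more components is not $t$-strong. It therefore has a cut of weight less than $t$, and such a cut splits no component. Fewer than $m$ such cuts separate all components of a non-empty $S$. ∎

**Lemma 5 (after [14]).** *Let a graph on $q$ vertices be $t$-strong, and let $\tau>0$. Open each edge of weight $w$ independently with probability $1-e^{-\tau w}$. Then the open edges connect the graph with probability at least $(1-e^{-\tau t/2})^{q-1}$.*

The short proof is in the appendix.

## 3 Enumeration below a Threshold

We first disregard the order. Fix a graph $G$ and a penalty $f$, and put
$$h=g+f,\qquad N(C)=|\{S\subseteq V: h(S)\le C\}|.$$
Since $h(\emptyset)=0$, we have $N(C)\ge1$.

> **Problem:** EnumBelow
> **Instance:** a graph $G$, a penalty $f$, a rational $T>0$
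> **Task:** generate, in any order, all $S$ with $g(S)\le T$ and $f(S)\le T$

List the vertices $v_1,\dots,v_n$ in post-order of the Gomory–Hu tree, visiting the children of each vertex by non-increasing subtree size. Put $W_i=\{v_1,\dots,v_i\}$. This set contains all descendants of its members. Let $R_i$ be the set of vertices outside $W_i$ with a child in $W_i$.

**Lemma 6.** $2^{|R_i|}\le n$.

*Proof.* When the traversal finishes $v_i$, the vertices of $R_i$ have been entered but not finished. They therefore lie on one path from the root. Let $u,u'\in R_i$ with $u$ above $u'$. Then $u'$ lies in the subtree of an unfinished child of $u$. That subtree is no larger than the subtree of a finished child, so $|X_{u'}|\le|X_u|/2$. Finally, $|X_u|\ge2$ for all $u\in R_i$. ∎

Define
$$\mathcal L_i=\{Z\subseteq W_i:\ f(Z)\le T,\ \text{and } Z=S\cap W_i\text{ for some }S\subseteq V\text{ with }g(S)\le T\}.$$
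Membership is decided by one evaluation of $f$ and one minimum cut computation. Since $f$ is monotone, $Z\in\mathcal L_{i+1}$ implies $Z\cap W_i\in\mathcal L_i$. Hence the call $\mathrm{Search}(0,\emptyset)$ outputs exactly $\mathcal L_n$, and solves EnumBelow in polynomial space.

> $\mathrm{Search}(i,Z)$
> 1. **if** $Z\notin\mathcal L_i$ **then** return
> 2. **if** $i=n$ **then** output $Z$
> 3. **else** call $\mathrm{Search}(i+1,Z)$ and $\mathrm{Search}(i+1,Z\cup\{v_{i+1}\})$

The search can meet dead ends, because a witness $S$ may have a large penalty. We must therefore bound every $|\mathcal L_i|$. We first show that a family of light cuts cannot be much larger than the family of cheap subsets of its members.

**Lemma 7.** *Let $H$ be a graph on at most $n$ vertices, with non-negative vertex prices $\pi$ such that*
$$\text{every non-empty vertex set }Y\text{ contains a vertex }v\text{ with }\pi(v)\le g_H(Y).\tag{3}$$
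*Let $T>0$, and let $\mathcal S$ be a non-empty family of sets $S$ with $g_H(S)\le T$. Let $\mathcal I$ consist of all sets $I$ that are contained in a member of $\mathcal S$ and satisfy $\pi(I)\le4T$. Then $|\mathcal S|\le(4n|\mathcal I|)^{74}$.*

*Proof.* Put
$$a=\lceil\log_2(2n|\mathcal I|)\rceil,\qquad\lambda=\frac{T}{6a},\qquad\tau=\frac8\lambda.$$
Open each edge of $H$ of weight $w$ independently with probability $1-e^{-\tau w}$. Let $\mathrm{reach}(I)$ be the set of vertices reachable from $I$ along open edges. Fix $S\in\mathcal S$. We find an $I\in\mathcal I$ with
$$\Pr[\mathrm{reach}(I)=S]\ge e^{-50a}.\tag{4}$$

*Step 1: for every integer $j\ge1$, at most $a4^j$ vertices of $S$ have price at most $6j\lambda$.*

Let there be $s$ such vertices. If $j>a$, then $s\le n\le2^a\le4^j$. Otherwise put $q=\lfloor a/j\rfloor$, so that $a/(2j)\le q\le a$. We may assume $s\ge q$. Any $q$ of these vertices have total price at most $T$, and so form a member of $\mathcal I$. Thus
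$$(s/q)^q\le\binom sq\le|\mathcal I|\le2^a,$$
and $s\le q2^{a/q}\le a4^j$.

*Step 2: for every integer $j\ge1$, the number $m$ of $j\lambda$-components of $S$ is at most $2a4^j$.*

By Lemma 4, these components $Q$ satisfy
$$\sum_Qg_H(Q)\le2j\lambda m+T.\tag{5}$$
The claim is clear if $m<6a$. Otherwise $T\le j\lambda m$, so the sum is at most $3j\lambda m$. At least half of the components then have $g_H(Q)\le6j\lambda$. By (3), each of them contains a vertex of price at most $6j\lambda$. Step 1 gives $m/2\le a4^j$.

Now let $I$ consist of one cheapest vertex from each $\lambda$-component of $S$. By (3), (5) and Step 2 we have $\pi(I)\le16a\lambda+T\le4T$. Hence $I\in\mathcal I$.

*Step 3: with probability at least $e^{-2a}$, every $\lambda$-component of $S$ is connected by its open edges.*

Put $t_i=2^i\lambda$ for $i\ge0$. For each $t_i$-component $Q$, form a graph $H_{i,Q}$ from the subgraph induced by $Q$ by contracting its $t_{i+1}$-components and deleting loops. This graph is $t_i$-strong. Different pairs $(i,Q)$ use disjoint sets of edges. If every $H_{i,Q}$ is connected by its open edges, then so is every $t_i$-component, by downward induction on $i$.

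By Step 2, the graphs of level $i$ have at most $2a\cdot16^{2^i}$ vertices in total. Also $e^{-\tau t_i/2}=e^{-4\cdot2^i}$. We use Lemma 5, independence, and the inequality $1-x\ge e^{-2x}$ for $0\le x\le1/2$. All the graphs are connected with probability at least
$$\prod_{i\ge0}\bigl(1-e^{-4\cdot2^i}\bigr)^{2a\cdot16^{2^i}}\ \ge\ \exp\Bigl(-4a\sum_{i\ge0}(16e^{-4})^{2^i}\Bigr)\ \ge\ e^{-2a},$$
because $16e^{-4}<1/3$.

*Step 4: counting.*

The event of Step 3 depends only on edges inside $S$. Independently of it, all edges leaving $S$ are closed with probability at least $e^{-\tau T}=e^{-48a}$. If both events occur, then $\mathrm{reach}(I)=S$. This proves (4).

By (4), the expected number of members of $\mathcal S$ of the form $\mathrm{reach}(I)$ with $I\in\mathcal I$ is at least $e^{-50a}|\mathcal S|$. This number never exceeds $|\mathcal I|$. Therefore
$$|\mathcal S|\le e^{50a}|\mathcal I|\le2^{74a}\le(4n|\mathcal I|)^{74}.\qquad∎$$

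Next we encode each cheap subset by a few sets of small cost. These are genuine solutions, even if the subset comes from a dead end of the search.

**Lemma 8.** *Let $C>0$ and $b=\lfloor10T/C\rfloor$. At most $(2nN(C))^{2b+2}$ sets $I$ are contained in a member of $\mathcal L_i$ and satisfy $p(I)\le4T$.*

*Proof.* Let $I\subseteq Z=S\cap W_i$, where $g(S)\le T$, $f(Z)\le T$ and $p(I)\le4T$. For $v\in I$, obtain $Y_v$ from $X_v$ by removing $X_u$ for every proper descendant $u\in I$ of $v$. The sets $Y_v$ are disjoint. It suffices to remove $X_u$ for those $u$ whose nearest proper ancestor in $I$ is $v$. Hence $\sum_{v\in I}g(Y_v)\le2p(I)$.

Call $P_v=S\cap Y_v$ the *piece* of $v$. We have $v\in P_v$. Since $X_v\subseteq W_i$, we also have $P_v\subseteq Z$. An edge leaving $P_v$ either leaves $Y_v$, or lies inside $Y_v$ and is cut by $S$. Thus
$$\sum_{v\in I}g(P_v)\le2p(I)+g(S)\le9T.\tag{6}$$

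For a vertex $u$, let $d(u)$ be the number of its proper ancestors in $I$. For each $j\in\{0,1\}$, scan the pieces $P_v$ with $d(v)\equiv j\pmod2$ in any order, adding them to a growing union. As soon as this union has $h$-value above $C$, declare it a *block*, mark the piece added last, and start again from the empty union.

The blocks from both scans are disjoint subsets of $Z$, so their penalties sum to at most $f(Z)\le T$. By (6), their cut weights sum to at most $9T$. Hence there are at most $b$ blocks.

Let $J$ be the set of vertices whose pieces are marked. Let $Z_j$ be the union of the unmarked pieces of scan $j$. Then $|J|\le b$. Moreover, $Z_j$ is a union of at most $b+1$ sets of $h$-value at most $C$: the blocks without their marked pieces, and the final incomplete union. There are consequently at most $(n+1)^bN(C)^{2b+2}$ possible triples $(J,Z_0,Z_1)$.

It remains to recover $I$ from its triple. For every vertex $u$,
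$$u\in I\iff u\in J\ \text{ or }\ u\in Z_{d(u)\bmod2}.$$
Indeed, a vertex $u\in I\setminus J$ lies in its own unmarked piece. A vertex $u\notin I$ can only lie in the piece of its nearest ancestor $v\in I$, and then $d(v)=d(u)-1$. Since $d(u)$ depends only on the proper ancestors of $u$, the equivalence determines $I$ from the root downwards. ∎

**Theorem 9.** *Let $h$ be the sum of a cut function and a penalty on $n$ vertices. For all $C>0$ and $\alpha\ge1$,*
$$N(\alpha C)\le(2nN(C))^{1776\,\alpha}.$$
*For $T=\alpha C$, Search solves EnumBelow in polynomial space and in time $(2nN(C))^{1776\alpha}$ times a polynomial in the input size.*

*Proof.* Put $T=\alpha C$ and $\Lambda=2nN(C)$. Since $N(T)\le|\mathcal L_n|$, it suffices to prove $|\mathcal L_i|\le\Lambda^{1776\alpha}$ for $1\le i\le n$.

Apply Lemma 3 to $U=W_i\cup R_i$, obtaining $H$. Let $\pi$ equal $p$ on $W_i$ and $0$ on $R_i$. We verify (3). A set $Y\subseteq U$ that meets $R_i$ or contains the root has a vertex of price 0. For any other non-empty $Y\subseteq U$, take $v\in Y$ of least depth. Its parent lies in $U\setminus Y$. By (2) and Lemma 3,
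$$\pi(v)=\kappa_H(v,\mathrm{parent}(v))\le g_H(Y).$$

For each $Z\in\mathcal L_i$ choose a witness $S_Z$, and let $\mathcal S=\{S_Z\cap U:Z\in\mathcal L_i\}$. Then $|\mathcal S|=|\mathcal L_i|$, and the members of $\mathcal S$ have $g_H$-value at most $T$. Let $\mathcal I$ be as in Lemma 7. For $I\in\mathcal I$, the set $I\cap W_i$ is among those counted in Lemma 8. By Lemma 6 there are at most $n$ choices for $I\cap R_i$. Hence $|\mathcal I|\le n\Lambda^{2b+2}$ with $b\le10\alpha$. Lemma 7 now gives
$$|\mathcal L_i|\le(4n^2\Lambda^{2b+2})^{74}\le\Lambda^{74(2b+4)}\le\Lambda^{1776\alpha}.\qquad∎$$

We have not optimized the constant, but the exponent must be at least linear in $\alpha$. For a star with unit weights and $f=0$, we have $N(1)=2n$ and $N(\alpha)\ge\binom{n-1}{\alpha}$ for integer $\alpha$. Randomness and splitting off occur only in the analysis.

## 4 Enumeration by Order of Cut Weight

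We now impose the order. The objective need only be within a constant factor of $h$.

**Proposition 10.** *Let a graph, a penalty $f$, an integer $\ell$ in unary, and an oracle for a set function $\varphi$ be given. Suppose that $h\le\varphi\le\alpha h$ for $h=g+f$ and some $\alpha\ge1$, and that the finite values of $\varphi$ are integers at most $2^\ell$. Then the sets of finite value can be generated by non-decreasing $\varphi$ in polynomial space. The delay after the $k$-th output is $(2nk)^{O(\alpha)}$ times a polynomial in the input size.*

*Proof.* Consider the connected components formed by the edges of positive weight. The sets with $\varphi=0$ are the unions of components that have penalty 0. This family is closed under removing components. Backtracking therefore lists it with polynomial delay and space, starting with $\emptyset$.

Then, for $T=1,2,4,\dots,2^\ell$, output the sets with $T/2<\varphi\le T$, ordered by value and then lexicographically. Search with threshold $T$ visits all these sets. One run thus finds the next of them, or shows that the round is over. At most $\ell+2$ runs take place between two outputs.

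Consider a run in round $T$ after $k$ outputs. All sets with $\varphi\le T/2$ have been output; for $T=1$ this holds by integrality. They include all sets with $h\le T/(2\alpha)$. Hence $N(T/(2\alpha))\le k$, and Theorem 9, applied with factor $2\alpha$, bounds the time of the run. ∎

Rational costs are reduced to integer ones by clearing denominators.

**Corollary 11.** *Let a graph with non-negative vertex weights $c$ be given, together with a membership oracle for a non-empty down-closed family $\mathcal F$. The members of $\mathcal F$ can be generated by non-decreasing $g(S)+\sum_{v\in S}c(v)$ in incremental polynomial time and polynomial space.*

*Proof.* Let $f(S)=\sum_{v\in S}c(v)$ for $S\in\mathcal F$, and $f(S)=\infty$ otherwise. This is a penalty. Take $\varphi=h$. ∎

The argument also covers hypergraph partitions of bounded rank with arbitrary positive charges for splitting a hyperedge. Such charges need not be submodular; see [21].

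**Corollary 12.** *Let $D$ be a finite domain. Let $\Gamma$ be a finite set of functions $D^r\to\mathbb Q_{\ge0}$, each vanishing exactly on the constant tuples. Then the assignments of a weighted sum of functions from $\Gamma$ can be generated by non-decreasing cost in incremental polynomial time.*

*Proof.* We may assume that $|D|\ge2$ and that costs are integers. Form a graph by placing a clique with edge weight $w_i$ on the variables of the $i$-th term. There is a constant $\beta\ge1$, depending only on $\Gamma$, such that:

- $g(\sigma^{-1}(x))\le\beta\varphi(\sigma)$ for every assignment $\sigma$ and every $x\in D$;
- $\varphi(\sigma)\le\beta g(S)$ if $\sigma$ takes one value on $S$ and another outside $S$.

The assignments of cost 0 are those constant on each connected component, and we list them first. Then proceed in rounds as in Proposition 10. In round $T$, run Search with $f=0$ and threshold $\beta T$, and examine all $|D|$-tuples of its outputs that partition the variables. By the first property, these include every assignment of cost at most $T$. By the second, at least $N(T/(2\beta))$ assignments have already been output. Theorem 9 applies with factor $2\beta^2$. ∎

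We return to the setting of [18]. For a finite set $B$ of Boolean connectives, a *$B$-formula* is a formula using only connectives from $B$.

> **Problem:** $\mathrm{EnumSAT}_{\mathrm{cut}}(B)$
> **Instance:** a $B$-formula and a graph on its variables
> **Task:** generate all models by order of non-decreasing cut weight

**Theorem 13.** *If $B$ can express $x\wedge(y\to z)$, then computing the first three outputs of $\mathrm{EnumSAT}_{\mathrm{cut}}(B)$ is NP-hard. Otherwise the problem is in IncP.*

*Proof.* In the first case, deciding whether a non-constant model exists is NP-hard [18, Section 3]. As noted there, Post's lattice leaves four other cases: all connectives are monotone, or all are affine, or all are self-dual, or all are 0-separating of degree 2.

In the monotone case, the sets of zeros of the models form a down-closed family. If it is non-empty, Corollary 11 applies.

In the affine case, the formula is a single equation modulo 2. A minimum cut subject to a parity condition and fixed vertices is computable in polynomial time [7], so Theorem 1 applies.

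In the last two cases, at least one of any two complementary assignments is a model. List the complementary pairs by cut weight [20] and test both members of each. ∎

## 5 Enumeration by Order of Non-decreasing Cost

We come to the general Boolean problem.

> **Problem:** $\mathrm{EnumVCSP}(\Gamma)$
> **Instance:** a weighted sum $\varphi$ of cost functions from $\Gamma$
> **Task:** generate all solutions of $\varphi$ by order of non-decreasing cost

That EDS functions are approximated by a cut function plus a penalty is an insight of [5]. The appendix proves the form we need.

**Lemma 14.** *Let $\rho\ge1$, and let $\psi:\{0,1\}^r\to\mathbb Q_{\ge0}$ satisfy $\psi(\emptyset)=0$ and $\psi(x\setminus y)\le\rho(\psi(x)+\psi(y))$ for all $x,y$. From the table of $\psi$ one can compute in polynomial time a function $h$ with*
$$h\le\psi\le(r^2+2^r)(2\rho)^{2r}\,h,$$
*where $h$ is a cut function plus a non-negative combination of indicators $[A\subseteq x]$ with $A\ne\emptyset$.*

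**Proposition 15.** *If $\Gamma$ is EDS or dual EDS, then $\mathrm{EnumVCSP}(\Gamma)$ is solvable in incremental polynomial time and polynomial space.*

*Proof.* By symmetry let $\Gamma$ be EDS. If some $\gamma_i$ has no feasible tuple, there is no solution. Otherwise put $\psi_i(x)=w_i(\gamma_i(x)-\gamma_i(\emptyset))$ for feasible $x$. This is non-negative, by (1) with $y=x$. Let $M$ be one more than the sum, over all $i$, of the largest of these values. Put $\psi_i(x)=M$ for infeasible $x$.

Each $\psi_i$ satisfies the hypothesis of Lemma 14. For feasible $x,y$ this follows from (1). In all other cases the right-hand side is at least $M$. The sum $\psi=\sum_i\psi_i(\mathbf x_i)$ is below $M$ exactly on the solutions, where it differs from $\varphi$ by a constant.

Add up the approximations of the $\psi_i$ given by Lemma 14. Each indicator $[A\subseteq S]$ with $A\ne\emptyset$ is a penalty, and so is any non-negative combination of them. Repeated variables in a term do no harm: the sets $A$ stay non-empty, and loops are never cut. We obtain $h=g+f$ with $h\le\psi\le\alpha h$, where $\alpha$ depends only on $\rho$ and the arity bound. Clear denominators and apply Proposition 10 to $\psi$, stopping at the first assignment that is not a solution. ∎

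The exponent of $k$ in this algorithm depends on the language, and this is unavoidable under ETH. For an integer $\alpha\ge2$, define
$$\gamma_\alpha(u,v,x,y,z)=\begin{cases}0&\text{if all five arguments are equal,}\\1&\text{if }u\ne v\text{ and exactly one of }x,y,z\text{ equals }u,\\ \alpha&\text{otherwise.}\end{cases}$$
The language $\{\gamma_\alpha\}$ is EDS with $\rho=\alpha$. The cut function $g$ of a 5-clique with edge weight $1/6$ satisfies $g\le\gamma_\alpha\le\frac32\alpha g$. Proposition 10 thus generates $k$ solutions in time $k^{O(\alpha)}$ times a polynomial in the input size.

**Proposition 16.** *Assume ETH. There is a $\delta>0$ such that, for every integer $\alpha\ge2$, any algorithm generating the first $k$ solutions of $\mathrm{EnumVCSP}(\{\gamma_\alpha\})$ in time $k^d$ times a polynomial in the input size has*
$$d\ge\frac{\delta\alpha}{\log_2(7e\alpha)}.$$
*In particular, for large $\alpha$ this problem is not in DelayP.*

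*Proof.* By sparsification [10] and the linear-size reduction of [17], ETH gives a $\delta>0$ such that positive 1-in-3-SAT with $m$ clauses cannot be solved in time $O(2^{\delta m})$. Given such a formula, add two variables $u,v$, and take one term $\gamma_\alpha(u,v,x,y,z)$ for each clause $(x,y,z)$. The formula is satisfiable if and only if some assignment with $u\ne v$ has cost at most $m$.

In an assignment with $u=v$ and cost at most $m$, at most $m/\alpha$ clauses contain a variable whose value differs from $u$. Hence there are at most
$$K=2\sum_{j\le m/\alpha}\binom mj7^j\le2(7e\alpha)^{m/\alpha}$$
such assignments. The first $K+1$ outputs therefore decide satisfiability. They take time $2^{dm\log_2(7e\alpha)/\alpha}$ times a polynomial, which gives the bound. Polynomial delay would allow $d=1$. ∎

**Theorem 17.** *Let $\Gamma$ be a Boolean valued language of bounded arity.*

1. *If $\Gamma$ is of Lawler type, then $\mathrm{EnumVCSP}(\Gamma)$ is in DelayP.*
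2. *If $\Gamma$ is EDS or dual EDS, then $\mathrm{EnumVCSP}(\Gamma)$ is in IncP, with polynomial space.*
3. *Otherwise, computing the first three outputs of $\mathrm{EnumVCSP}(\Gamma)$ is NP-hard.*

*Under ETH, there are finite languages in the second case for which the problem is not in DelayP.*

*Proof.* The first case follows from Theorems 1 and 2, and the second is Proposition 15. There are only two constant assignments, so the first three outputs include a cheapest non-constant solution whenever one exists. The third case thus follows from Theorem 2. The last statement is Proposition 16. ∎

## 6 Conclusion

For Boolean valued languages of bounded arity, and assuming $\mathrm P\ne\mathrm{NP}$, efficient computation of the three best solutions already implies efficient computation of the $k$ best, with $k$ given in unary as part of the input. Outside Lawler's method, the reason is combinatorial: raising the cost threshold by a constant factor increases the number of solutions only polynomially.

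Three questions remain. We have not determined exactly which EDS languages admit polynomial delay; in particular we do not know whether Corollary 11 can be strengthened in this way. The constant in Theorem 9 is large, and its best value would be of interest already for plain cuts. Finally, on larger domains Corollary 12 gives a tractable class, but not a classification.

## 7 Appendix

**Proof of Lemma 5.** Let each edge of weight $w$ open at an independent exponential time of rate $w$. Suppose the open edges currently form $j\ge2$ components. The edges between these components weigh at least $jt/2$. Conditionally on the past, the time to the next merger is therefore exponential with rate at least $(j-1)t/2$.

The time until the graph is connected is thus stochastically dominated by a sum of independent exponential variables of rates $(q-1)t/2,\dots,t/2$. This sum is distributed as the maximum of $q-1$ independent exponential variables of rate $t/2$. That maximum is at most $\tau$ with probability $(1-e^{-\tau t/2})^{q-1}$. ∎

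**Proof of Lemma 14.** For distinct coordinates $i,j$, let $w_{ij}$ be the least value of $\psi$ on a set containing exactly one of them. For non-empty $A$, let $c_A$ be the least value of $\psi$ on a superset of $A$. Put
$$h_0(x)=\sum_{i\in x,\ j\notin x}w_{ij}+\sum_{\emptyset\ne A\subseteq x}c_A,\qquad h=\frac{h_0}{r^2+2^r}.$$
Each summand of $h_0(x)$ is at most $\psi(x)$, so $h\le\psi$.

For the other inequality, let $x\ne\emptyset$ and $t=h_0(x)$. There is a set $y\supseteq x$ with $\psi(y)\le t$. For all $i\in x$ and $j\notin x$ there is a set $z_{ij}$ separating $i$ from $j$ with $\psi(z_{ij})\le t$.

For $j\notin x$, let $y_j$ consist of the elements of $y$ that lie on the same side as $j$ of every $z_{ij}$, $i\in x$. It is obtained from $y$ by $|x|$ steps of the form $s\mapsto s\setminus z_{ij}$ or $s\mapsto s\setminus(s\setminus z_{ij})$. Taking a difference multiplies a common bound on the two values of $\psi$ by at most $2\rho$. Hence $\psi(y_j)\le(2\rho)^{2|x|}t$.

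Each $y_j$ is disjoint from $x$, and contains $j$ if $j\in y$. Removing the $r-|x|$ sets $y_j$ from $y$ in turn therefore leaves exactly $x$. It follows that
$$\psi(x)\le(2\rho)^{2|x|+r-|x|}\,t\le(2\rho)^{2r}h_0(x).\qquad∎$$
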